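\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
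\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\allowdisplaybreaks

\begin{document}

\title[Recovering the observation path from the filter]{Recovering the prior and the observation path from one value of the filter for locally perturbed Kalman-Bucy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Zakai equations with possibly correlated noises, including those of McKean-Vlasov systems with a given flow of laws. The diffusion coefficients are constant and the unobserved noise is nondegenerate. The drift and the sensor are smooth, and they are affine outside a compact set (for a scalar signal, on a half-line) but not everywhere. We impose two rank conditions on the affine part, which are generic if the dimension of the observation is at most that of the signal. Then the filter at a single time determines almost surely both the prior and the whole observation path. For a scalar signal with a saturating sensor, priors with an exactly exponential tail must be excluded. As consequences, the flows of laws of these filters preserve total variation distances, and there is no finite-dimensional sufficient statistic of class $C^1$. For a fixed prior, under the same conditions on noises and dimensions, the filter of a Baire generic Lipschitz system determines the observation path.
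\end{abstract}

\maketitle

\section{Introduction}

The nonlinear filter $\pi_t$ is the conditional distribution of a hidden signal $X_t$ given a noisy observation $Y$ up to time $t$. Its unnormalized version solves the Zakai equation, and the laws of this solution evolve by a Fokker-Planck equation on a space of measures. For McKean-Vlasov signals, the filtering equations are due to Sen and Caines \cite{sc} for independent noises and to Liu and Qiao \cite{lq} for correlated noises. Related equations on spaces of measures are studied in \cite{fm,lsz,ma}, and a recent uniqueness theorem can be found in \cite{xxy}. The uniqueness theory goes forward in time: the prior and the observation determine the filter.

We ask the opposite question: how much of the past is contained in the single value $\pi_T$? The question is suggested by the proof of \cite[Theorem 5.5(ii)]{lq}. There it is inferred that two solutions of the Zakai equation with different path laws have different marginal laws at every positive time. General processes do not have this property, but a process whose present value determines its past does.

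The question also sharpens a classical problem of the field. The Kalman-Bucy filter and the filters of Bene\v{s} \cite{be} compress the observation path into finitely many numbers, and one would like to know which other systems allow a compression. The estimation algebra of Brockett, Clark and Mitter \cite{bc,mi} was introduced for this purpose. Hazewinkel, Marcus and Sussmann \cite{hms} excluded recursive finite-dimensional filters for the cubic sensor. More general negative criteria were obtained by Chaleyat-Maurel and Michel \cite{cm} and, by Malliavin calculus, by Ocone \cite{oc} and Ocone and Pardoux \cite{op}. These theorems say that finitely many numbers are not enough. They do not say whether the filter discards any of the data. We prove that, as soon as a generic Kalman-Bucy system is perturbed locally, it discards nothing.

Fix $T>0$. Let $W$ and $V$ be independent Brownian motions of dimensions $d$ and $m$, independent of a square integrable $X_0$. We consider the system on $\R^n\times\R^m$
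\begin{equation}\label{mv}
\left\{\begin{array}{l}
\dif X_t=b_1(t,X_t,\sL_{X_t})\dif t+\sigma_0\dif W_t+\sigma_1\dif V_t,\\
\dif Y_t=b_2(t,X_t,\sL_{X_t})\dif t+\dif V_t,\qquad Y_0=0,
\end{array}\right.
\end{equation}
where $\sL_{X_t}$ is the law of $X_t$, the matrices $\sigma_0,\sigma_1$ are constant, and $\sigma_0\sigma_0^*>0$. We insert the deterministic flow $(\sL_{X_t})$ in the coefficients and keep it fixed, also when the prior of the filter is varied. The resulting coefficients are assumed to be smooth and to differ from affine functions by a nonzero perturbation. The closed convex hull $K$ of its support is independent of time and compact; if $n=1$, it may also be a half-line. The affine part has to satisfy two rank conditions, $(\mathbf H_3)$ and $(\mathbf H_4)$ below, which hold for generic matrices when $m\leq n$.

Our main result, Theorem \ref{main}, states that for every open ball $D$ disjoint from $K$ there is a Borel map which does not depend on the prior and almost surely sends
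$$
\pi_T(\,\cdot\,|D)\ \longmapsto\ \big(\pi_0,\ (Y_t)_{0\leq t\leq T}\big).
$$
In particular, $\pi_T$ generates the observation $\sigma$-field $\sF_T^Y$. The perturbation may be arbitrarily small and arbitrarily far from the origin. All priors with a finite second moment are allowed, except that for $n=1$ and a sensor with zero linear part we exclude exactly exponential tails. Example \ref{burke} shows that neither this exception nor $(\mathbf H_3)$ can be dropped. To our knowledge the theorem is new already for a scalar signal with independent noises and no dependence on the law.

The proof runs as follows. After a random shift and an exponential tilt, the conditional density solves a \emph{deterministic} parabolic equation outside a translate of $K$. The motion of this translate encodes $Y$. Backward uniqueness at infinity, in the spirit of Escauriaza, Seregin and \v{S}ver\'ak \cite{ess}, recovers the far field at all earlier times from $\pi_T$. We then locate the moving set as the place where analytic continuation of the far field stops. This idea comes from inverse scattering \cite{bps,ks}. The main work is to show that continuation really stops there, although the perturbation is flat on $\partial K$ and has no sign. For this we resample the observation on an exponentially short time interval. If continuation were possible, a Carleman estimate would force the perturbed operators to satisfy the commutation relations of the Kalman-Bucy estimation algebra, and these relations are rigid.

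Section \ref{pre} contains notation and two deterministic lemmas. In Section \ref{filter} we state the assumptions and transform the Zakai equation. Section \ref{edge} proves that the conditional density cannot be continued analytically into $K$. The main theorem and its consequences are in Section \ref{rec}, and Section \ref{con} lists the cases left open. The letter $c$ denotes positive constants, not necessarily the same at each occurrence.

\section{Preliminary}\label{pre}

This section fixes notation and gives the forms of backward uniqueness and unique continuation that we need.

\subsection{Notation}

We write $U_r(x)$ for an open ball in $\R^n$, $U_r=U_r(0)$, $A^*$ for the transpose of $A$, and $a:\nabla^2=\sum a_{ij}\partial_i\partial_j$. The spaces $\cM(\R^n)$ and $\cP(\R^n)$ of finite nonnegative measures and of probability measures carry the weak topology. The probability measures with a finite second moment form $\cP_2(\R^n)$. A pair of matrices $(H,G)$ is \emph{controllable} if the columns of $G,HG,H^2G,\dots$ span the whole space. Solutions of parabolic equations are classical unless stated otherwise. For random elements of a normed space, $F_\eps=O_P(a_\eps)$ means that $\|F_\eps\|/a_\eps$ is bounded in probability as $\eps\to0$.

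\subsection{Backward uniqueness at infinity}

For $\tilde A\in\R^{n\times n}$ and $C\in\R^{m\times n}$, consider
\begin{equation}\label{free}
\partial_tw=\cA w:=\tfrac12\Delta w-\tilde Ax\cdot\nabla w-\tfrac12|Cx|^2w.
\end{equation}
Part (i) of the next lemma is classical. Part (ii) is an elementary relative of the theorem in \cite{ess}.

\begin{lemma}\label{back}
(i) A solution of \eqref{free} on a relatively open subset of $(0,T]\times\R^n$ is analytic in $x$. On each compact subset, $|\partial_x^\gamma w|\leq M^{|\gamma|+1}\gamma!$ for some $M$ and all multi-indices $\gamma$.

(ii) Let $\cO$ be a connected component of $\{|x|>R\}$ and let $w$ solve \eqref{free} on $(0,t_*]\times\cO$. Suppose that $\sup_t\int_\cO e^{-M|x|}|w(t,x)|\dif x<\infty$ for some $M$. If $w(t_*,\cdot)=0$, then $w=0$.
\end{lemma}

\begin{proof}
Fix $t_2$ and solve
$$
\Theta'=\Theta^2-\tilde A^*\Theta-\Theta\tilde A-C^*C,\qquad F'=F(\Theta-\tilde A),\qquad k'=\tfrac12\tr\Theta,
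$$
with $\Theta=F=I$ and $k=0$ at $t_2$. For some $\delta>0$ independent of $t_2$, the solution exists on $[t_2-\delta,t_2]$ and satisfies $\Theta\geq I/2$. The substitution
\begin{equation}\label{subs}
w(t,x)=e^{x\cdot\Theta_tx/2+k_t}\,v(t,F_tx)
\end{equation}
turns \eqref{free} into $\partial_tv=\frac12F_tF_t^*:\nabla^2v$. Multiplying by a cutoff and using the Gaussian fundamental solution gives (i), as for the heat equation.

For (ii), it suffices to show that $w(t_2,\cdot)=0$ implies $w(t,\cdot)=0$ for positive $t\in[t_2-\delta,t_2]$. Let $\chi$ be smooth, supported in $\cO$, and equal to $1$ on $\cO\cap\{|x|\geq R+1\}$. Define $v$ by \eqref{subs} with $\chi w$ in place of $w$. Since $\Theta\geq I/2$, $v$ is bounded in $L^1(\R^n)$. On $[t,t_2]$ we have $\partial_sv=\frac12FF^*:\nabla^2v+f$, with $f$ continuous and supported in a fixed ball $U_{R'}$. Therefore
$$
\hat v(t,\zeta)=-\int_t^{t_2}e^{\zeta\cdot S_s\zeta/2}\hat f(s,\zeta)\dif s,\qquad S_s=\int_t^sF_rF_r^*\dif r,
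$$
and the right side is entire in $\zeta$.

For $\alpha\in\R^n$ and a real unit vector $e$, put $g(z)=\hat v(t,\alpha+ze)$. This function has order at most $2$ and is bounded by $\|v(t)\|_{L^1}$ on $\R$. In the sector $|\mathrm{Re}\,z|\leq\mathrm{Im}\,z$ we have $\mathrm{Re}\,z^2\leq0$, so $g$ is of exponential type there. Moreover, $|g(iy)|\leq c_\alpha e^{R'y}$ for $y>0$. The two remaining sectors of the upper half-plane have opening $\pi/4$, so by the Phragm\'en-Lindel\"of principle $g$ is of exponential type in them too. The half-plane form of the principle now gives $|g(z)|\leq\|v(t)\|_{L^1}e^{R'\mathrm{Im}\,z}$ for $\mathrm{Im}\,z\geq0$. Thus $|\hat v(t,\zeta)|\leq\|v(t)\|_{L^1}e^{R'|\mathrm{Im}\,\zeta|}$ on $\mathbb C^n$. By the Paley-Wiener-Schwartz theorem, $\chi w(t,\cdot)$ has compact support. By (i), $w(t,\cdot)=0$ on $\cO$.
\end{proof}

\subsection{Unique continuation over short times}

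Consider the equation
\begin{equation}\label{para}
\partial_tw=\tfrac12\Delta w+\beta(t,x)\cdot\nabla w+q(t,x)w
\end{equation}
with continuous coefficients. We use the Carleman estimate of Fursikov and Imanuvilov \cite{fi}, with the dependence on the time horizon given in \cite[Lemmas 1.2 and 1.3]{fg}. Let $|e|=1$ and $\omega=U_{1/2}(e)$. There are constants $s_0,c$ and a continuous function $\psi>0$ on $\overline U_2$, which attains its maximum exactly on $\partial U_2$, such that
\begin{equation}\label{carl}
\begin{aligned}
&\int_0^S\!\!\int_{U_2}e^{-2s\vartheta\psi}\big(s\vartheta|\nabla\phi|^2+(s\vartheta)^3\phi^2\big)\\
&\qquad\leq c\int_0^S\!\!\int_{U_2}e^{-2s\vartheta\psi}\big|\partial_t\phi-\tfrac12\Delta\phi\big|^2+c\int_0^S\!\!\int_\omega e^{-2s\vartheta\psi}(s\vartheta)^3\phi^2.
\end{aligned}
\end{equation}
Here $0<S\leq1$, $s\geq s_0S$, $\vartheta(t)=1/(t(S-t))$, and $\phi\in C^{1,2}([0,S]\times\overline U_2)$ vanishes on the lateral boundary.

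\begin{lemma}\label{uc}
(i) Let $I$ be an open interval and $\cO$ a connected open set. If a solution of \eqref{para} on $I\times\cO$ vanishes on $I\times\cO'$ for a nonempty open $\cO'\subset\cO$, then it vanishes identically.

(ii) Given $r_0,\kappa>0$, there is $r=r(n,r_0,\kappa)>0$ with the following property. Let $\tau_k\to0$, $\delta_k\to0$, $\Lambda<\infty$ and $f\in C(\overline U_{r_0})$. Let $w_k$ solve equations \eqref{para} on $[0,\tau_k]\times\overline U_{r_0}$, with coefficients bounded by $\Lambda$. Assume that $\sup_{t,x}|w_k(t,x)-f(x)|\to0$ and that
$$
|w_k(t,x)|\leq\Lambda e^{-\kappa/\tau_k}\qquad\text{whenever }e\cdot x\geq\delta_k.
$$
Then $f=0$ on $U_r$.
\end{lemma}

\begin{proof}
Let $\psi_1=\max_{\overline U_1}\psi$. Choose $\psi_2\in(\psi_1,\max\psi)$ and $\eta\in(0,1/2)$ with $\psi_1/(1-4\eta^2)<\psi_2$. Let $\chi\in C_c^\infty(U_2)$ equal $1$ on $\{\psi\leq\psi_2\}$.

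Suppose that $w$ solves \eqref{para} on $[0,S]\times\overline U_2$ with coefficients bounded by $\Lambda$. Apply \eqref{carl} to $\chi w$ with $s=\lambda S^2$. We have $s\vartheta\geq4\lambda$ everywhere, and $s\vartheta\leq4\lambda/(1-4\eta^2)$ on $I_S=[S/2-\eta S,S/2+\eta S]$. For $\lambda\geq\max(s_0/S,\lambda_0(\Lambda))$ the lower order terms are absorbed by the left side. The terms containing derivatives of $\chi$ are supported in $\{\psi\geq\psi_2\}$. Hence
\begin{equation}\label{three}
\int_{I_S}\!\int_{U_1}w^2\leq c_\Lambda e^{-c_1\lambda}\int_0^S\!\!\int_{U_2}(w^2+|\nabla w|^2)+c_\Lambda e^{c_2\lambda}\int_0^S\!\!\int_\omega w^2,
\end{equation}
where $c_1,c_2>0$ depend only on $n$. Letting $\lambda\to\infty$, rescaling and using a chain of balls gives the classical statement (i).

For (ii), take $r\leq\min(1,r_0/3)$ with $c_2s_0r^2<\kappa$. Apply \eqref{three} to $w_k(r^2t,rx)$, with $S=\tau_k/r^2$, $\lambda=s_0/S$ and $k$ large. The first integral on the right is bounded by the local energy inequality. Dividing by $|I_S|$ gives
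$$
\int_{U_1}f(rx)^2\dif x\leq\limsup_{k\to\infty}\frac c{\tau_k}\Big(e^{-c_1s_0r^2/\tau_k}+e^{-\kappa/\tau_k}\Big)=0.\qedhere
$$
\end{proof}

\section{Nonlinear filtering problems for locally perturbed Kalman-Bucy systems}\label{filter}

We now state the assumptions, write the Zakai equation pathwise in two ways, and record the algebraic relations of the affine system.

\subsection{The framework}

Given a solution of \eqref{mv}, set
$$
b(t,x)=b_1(t,x,\sL_{X_t}),\qquad h(t,x)=b_2(t,x,\sL_{X_t}),
$$
and write $\sigma=\sigma_1$, $a_0=\sigma_0\sigma_0^*$ and $a=a_0+\sigma\sigma^*$. Our assumptions are the following.

\begin{enumerate}
\item[$(\mathbf H_1)$] The matrix $a_0$ is positive definite, $b,h\in C^\infty([0,T]\times\R^n)$, and $\nabla b,\nabla h$ are bounded.

\item[$(\mathbf H_2)$] There are smooth affine coefficients
$$
b^0(t,x)=Ax+\bar b(t),\qquad h^0(t,x)=Cx+\bar h(t)
$$
and a nonempty set $K$ such that, for every $t$, the closed convex hull of the support of $(b-b^0,h-h^0)(t,\cdot)$ is $K$. The set $K$ is compact, or else $n=1$ and $K$ is a half-line.

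\item[$(\mathbf H_3)$] Either (a) the pair
$$
H=\begin{pmatrix}A&-a\\0&-A^*\end{pmatrix},\qquad G=\begin{pmatrix}\sigma\\C^*\end{pmatrix}
$$
is controllable, or (b) $C=0$ and $(A,\sigma)$ is controllable.

\item[$(\mathbf H_4)$] If $\sigma y=0$ and $a_0C^*y\in\Ran\sigma$, then $y=0$.
\end{enumerate}

\begin{remark}\label{generic}
If $m=n$, then $(\mathbf H_3)$ and $(\mathbf H_4)$ hold for every $A$ when $\sigma=0$ and $C$ is invertible, and also when $C=0$ and $\sigma$ is invertible. For $n=m=1$, condition (a) reads $C(aC-2A\sigma)\neq0$.

For $m\leq n$ and fixed $a_0,\sigma$, conditions (a) and $(\mathbf H_4)$ hold for an open dense set of $(A,C)$. Indeed, each says that a matrix depending polynomially on $(A,C)$ has maximal rank, so one example for each is enough. For $(\mathbf H_4)$ an example exists because $\dim\ker\sigma\leq n-\dim\Ran\sigma$. For (a), use coordinates in which $a=I$, with basis vectors $\mathsf e_i$. Let all entries of $C$ equal $1$, and let $A$ be diagonal with small distinct positive entries $\lambda_i$. The left eigenvectors of $H$ are the multiples of $(0,\mathsf e_i)$ and $(2\lambda_i\mathsf e_i,-\mathsf e_i)$. None of them annihilates $G$, so the Hautus test gives controllability.
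\end{remark}

From now on $b$ and $h$ are fixed and satisfy $(\mathbf H_1)$--$(\mathbf H_4)$, unless stated otherwise. These conditions are invariant under linear changes of $x$, so in the proofs we take $a_0=I$.

For a prior $\mu\in\cP_2(\R^n)$, let $\PP^\mu$ govern the system
$$
\dif X_t=b(t,X_t)\dif t+\sigma_0\dif W_t+\sigma\dif V_t,\qquad \dif Y_t=h(t,X_t)\dif t+\dif V_t
$$
with $X_0\sim\mu$ and $Y_0=0$. Let $(\sF^Y_t)$ be the augmented filtration of $Y$, and let $\pi_t$ be the conditional law of $X_t$ given $\sF_t^Y$. For $\mu=\sL_{X_0}$, the space-distribution dependent filter of \cite{lq} is $\pi_t\otimes\delta_{\sL_{X_t}}$.

\begin{definition}
If $n=1$ and $C=0$, a prior $\mu\in\cP_2(\R)$ is \emph{admissible} if there is no component of $\R\setminus K$ on which it has a density of the form $ce^{\lambda x}$ with $c>0$. In all other cases, every $\mu\in\cP_2(\R^n)$ is admissible.
\end{definition}

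We recall the standard facts for coefficients of linear growth \cite{bcr,ccc}. Put
$$
\Gamma_t=\exp\Big\{\int_0^th(s,X_s)\cdot\dif Y_s-\frac12\int_0^t|h(s,X_s)|^2\dif s\Big\}.
$$
Then $\dif\tilde\PP=\Gamma_T^{-1}\dif\PP^\mu$ is an equivalent probability measure, under which $Y$ is a Brownian motion independent of $(X_0,W)$. The unnormalized filter $\rho_t(f)=\tilde\E[f(X_t)\Gamma_t|\sF_t^Y]$ is a continuous $\cM(\R^n)$-valued process with positive mass. We have $\rho_0=\mu$ and $\pi_t=\rho_t/\rho_t(1)$. In the sense of distributions, $\rho$ solves the Zakai equation
\begin{equation}\label{zakai}
\dif\rho_t=L\rho_t\,\dif t+\sum_{j=1}^mB_j\rho_t\,\dif Y^j_t,
\end{equation}
where, with $\sigma^j$ the $j$-th column of $\sigma$,
$$
Lu=\tfrac12a:\nabla^2u-\dv(bu),\qquad B_ju=h^ju-\sigma^j\cdot\nabla u.
$$
A superscript $0$ marks the corresponding objects built from $(b^0,h^0)$. We work under $\tilde\PP$ and regard $\rho$ as an adapted functional of $Y$.

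\subsection{The Zakai equation in two moving frames}

The next computation is a version of the usual pathwise transformation of the Zakai equation. Let $\xi$ and $\Phi$ be adapted, with
$$
\dif\xi_t=\sigma\dif Y_t+\eta_t\dif t,\qquad \dif\Phi(t,x)=h(t,x+\xi_t)\cdot\dif Y_t+F(t,x)\dif t.
$$
Here $\eta$ and $F$ are continuous, $F$ is affine in $x$, and $\Phi$ starts from $0$. Taking the stochastic integral in the spaces $H^k(U_R)$, we see that all $x$-derivatives of $\Phi$ are jointly continuous. By the It\^o-Wentzell formula for distributions \cite{kr}, $v_t=\rho_t(\cdot+\xi_t)$ satisfies
$$
\dif v=\big\{\tfrac12\Delta v-\dv[(b-\sigma h-\eta)v]\big\}\dif t+v\,h\cdot\dif Y,
$$
with $b,h$ evaluated at $(t,x+\xi_t)$. By the product rule, $w=e^{-\Phi}v$ satisfies
\begin{equation}\label{path}
\partial_tw=e^{-\Phi}\big\{\tfrac12\Delta(e^\Phi w)-\dv[(b-\sigma h-\eta)e^\Phi w]\big\}-\big(F+\tfrac12|h|^2\big)w.
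\end{equation}

\emph{The first frame, started at time $s$,} is the choice
\begin{equation}\label{first}
\xi_t=\sigma(Y_t-Y_s),\qquad \Phi(t,x)=\int_s^th(r,x+\xi_r)\cdot\dif Y_r.
\end{equation}
Equation \eqref{path} then has the form \eqref{para}. Its coefficients depend only on the increments of $Y$ after $s$, and all their $x$-derivatives are jointly continuous.

Take $s=0$. A cutoff and the Duhamel formula for the heat semigroup improve the local Sobolev regularity of $w$ by half a derivative at positive times, and this step can be iterated. So for $t>0$ the measure $\rho_t$ has a density $u_t=u(t,\cdot)$, all of whose $x$-derivatives are continuous on $(0,T]\times\R^n$. The strong maximum principle and the positivity of the mass give $u>0$. In particular, for positive times \eqref{zakai} holds in every $H^k(U_R)$.

\emph{The second frame} removes the noise from the affine equation altogether. Set $\tilde A=A-\sigma C$.

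\begin{lemma}\label{second}
There are continuous processes $\xi,p,\ell$, which are Borel functionals of $Y$ not depending on the prior, with the following properties. They vanish at time $T$, and pathwise
\begin{equation}\label{ham}
\begin{aligned}
\dif\xi&=(\tilde A\xi-p+\bar b-\sigma\bar h)\dif t+\sigma\dif Y,\\
\dif p&=-\big(\tilde A^*p+C^*(C\xi+\bar h)\big)\dif t+C^*\dif Y.
\end{aligned}
\end{equation}
For every prior, almost surely, the function
\begin{equation}\label{w}
w(t,x)=e^{-p_t\cdot x-\ell_t}u(t,x+\xi_t)
\end{equation}
solves \eqref{free} on $\{(t,x):0<t\leq T,\ x+\xi_t\notin K\}$. In particular, $u_t$ is analytic on $\R^n\setminus K$.
\end{lemma}

\begin{proof}
First solve \eqref{ham} forward from $0$, together with
$$
\dif\ell=(C\xi+\bar h)\cdot\dif Y-\big(\tfrac12|p|^2+\tr\tilde A+\tfrac12|C\xi+\bar h|^2\big)\dif t.
$$
Use $\Phi=p\cdot x+\ell$ and $(b^0,h^0)$ in \eqref{path}. Then $b^0-\sigma h^0-\eta=\tilde Ax+p$, and the right side of \eqref{path} reduces to $\cA w$. The perturbation adds $\dif t$ and $\dif Y$ terms whose integrands vanish when $x+\xi_t\notin K$. A stochastic integral is constant on every interval where its integrand vanishes. Applying this for rational $x$ and using continuity, we obtain \eqref{free} on the stated set.

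It remains to normalize at $T$. Suppose that
$$
\hat\xi'=\tilde A\hat\xi-\hat p,\qquad \hat p'=-\tilde A^*\hat p-C^*C\hat\xi,\qquad \hat\ell'=-\tfrac12|\hat p|^2-\tfrac12|C\hat\xi|^2.
$$
Direct differentiation shows that $w\mapsto e^{-\hat p\cdot x-\hat\ell}w(t,x+\hat\xi)$ maps local solutions of \eqref{free} to local solutions. This map replaces $(\xi,p,\ell)$ by $(\xi+\hat\xi,\ p+\hat p,\ \ell+\hat\ell+p\cdot\hat\xi)$, and it preserves \eqref{ham}. For each path, choose the terminal values of $(\hat\xi,\hat p,\hat\ell)$ so that the new triple vanishes at $T$.
\end{proof}

\subsection{The relations of the affine system}\label{rel}

Put $\bL=L-\partial_t$ and
\begin{equation}\label{brack}
B_{j,0}=B_j,\qquad B_{j,l+1}=[B_{j,l},\bL]=[B_{j,l},L]+(\partial_tB_{j,l}).
\end{equation}
These are differential operators in $x$ alone, depending smoothly on $t$. For a possibly empty word $\alpha=((j_1,l_1),\dots,(j_k,l_k))$, set
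$$
B_\alpha=B_{j_k,l_k}\cdots B_{j_1,l_1},\qquad |\alpha|=\sum_{i=1}^k(2l_i+1).
$$
A \emph{polynomial} is a finite formal sum $R=\sum r_\alpha(t)\alpha$ with smooth real coefficients. It defines the operators $R(B)=\sum r_\alpha B_\alpha$ and $R(B^0)=\sum r_\alpha B^0_\alpha$. We call $R$ a \emph{relation} if $R(B^0)=0$. The coefficients of $R(B)-R(B^0)$ vanish outside $K$, and hence vanish to infinite order on $\partial K$.

For $(\xi,p)\in\R^{2n}$, write $\mathsf D(\xi,p)=p\cdot x-\xi\cdot\nabla$. Then
$$
[L^0,\mathsf D(\xi,p)]=\mathsf D(A\xi-ap,-A^*p)-\bar b\cdot p.
$$
Consequently, $B^0_{j,l}$ equals $\mathsf D((-H)^lG^j)$ plus a function of $t$, where $G^j$ is the $j$-th column of $G$. This has two consequences.

\begin{enumerate}[(R1)]
\item Every commutator $[B^0_{i,k},B^0_{j,l}]$ is a constant. Hence
\begin{equation}\label{comm}
[B_{i,k},B_{j,l}]-[B^0_{i,k},B^0_{j,l}]
\end{equation}
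equals $R(B)$ for a relation $R$.
\item In case (a) of $(\mathbf H_3)$, multiplication by any affine function of $x$ has the form $Q(B^0)$ for a polynomial $Q$. In case (b), every $\partial_x^\gamma$ has this form.
\end{enumerate}

\section{Non-analyticity of the conditional density at the edge of the perturbation}\label{edge}

In this section we prove that $u$ cannot be continued analytically into $K$ throughout a time interval. We first show that continuation would make $u$ inherit the relations of the affine system. We then show that the relations \eqref{comm} leave no room for a perturbation.

Call a unit vector $e$ \emph{exposing} if $e\cdot x$ attains its maximum over $K$ at exactly one point $x_e$. By $(\mathbf H_2)$, $x_e$ belongs to the support of the perturbation at every time. Fix such an $e$, times $0<t_0<t_1<T$ and an integer $M\geq1$. Let $\cN=\cN(e,t_0,t_1,M)$ be the event that, for all $t\in[t_0,t_1]$,
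\begin{equation}\label{cauchy}
|\partial_x^\gamma u(t,x)|\leq M^{|\gamma|+1}\gamma!\quad\text{for all $\gamma$, if }|x-x_e|\leq1/M\text{ and }e\cdot(x-x_e)\geq0.
\end{equation}

\begin{proposition}\label{inherit}
For every relation $R$ there is $r>0$ such that, almost surely on $\cN$,
$$
R(B)u=0\quad\text{on }[t_0,t_1]\times U_r(x_e).
$$
\end{proposition}

\begin{proof}
Translate so that $x_e=0$. Write $R=\sum_{|\alpha|\leq N}r_\alpha\alpha$ with $N\geq1$. Fix $s\in[t_0,t_1)$ and put $f=(R(B)u)(s,\cdot)$. We shall prove that $f=0$ on $U_r$ almost surely on $\cN$, with $r$ depending only on $n,M,N$. The proposition then follows by taking a countable dense set of $s$ and using continuity.

\emph{Step 1. The continuation solves the affine equation.} Let
$$
\theta=t_1\wedge\inf\{t\geq s:\eqref{cauchy}\text{ fails at time }t\}.
$$
The set of times at which \eqref{cauchy} fails is open, so $\theta$ is a stopping time. The event $\Omega_0=\{\theta>s\}$ belongs to $\sF_s^Y$ and contains $\cN$. Let $r_1=1/(2nM)$. On $\Omega_0$, for $s\leq t\leq\theta$, define
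$$
\tilde u_t(x)=\sum_\gamma\frac{\partial_x^\gamma u(t,0)}{\gamma!}x^\gamma,\qquad x\in U_{r_1}.
$$
By \eqref{cauchy}, this series and all its derivatives converge uniformly, with deterministic bounds. Taylor's formula gives
\begin{equation}\label{agree}
\tilde u_t=u_t\quad\text{on }U_{r_1}\cap\{e\cdot x\geq0\}.
\end{equation}
The perturbation is flat at $0$. Hence $Lu$ and $B_ju$ have the same Taylor series at $0$ as $L^0\tilde u$ and $B_j^0\tilde u$. Summing the equations for the Taylor coefficients of $u$ yields
\begin{equation}\label{tilde}
\dif\tilde u=L^0\tilde u\,\dif t+\sum_jB^0_j\tilde u\,\dif Y^j,\qquad s\leq t\leq\theta,
\end{equation}
in every $H^k(U_{r_1})$.

\emph{Step 2. Resampling.} Let $\tau\to0$ along a sequence, and set
$$
\kappa=\frac{r_1^2}{128\,n(N+1)},\qquad \eps=e^{-2\kappa/\tau}.
$$
Let $N'$ be the number of words with $|\alpha|\leq N$. Take $m$-dimensional Brownian motions $Z^1,\dots,Z^{N'}$ on $[0,1]$, independent of each other and of $Y$. Define $Y^{(i)}$ by three requirements: it equals $Y$ on $[0,s]$; $Y^{(i)}_{s+v}=Y_s+\sqrt\eps Z^i_{v/\eps}$ for $0\leq v\leq\eps$; and its increments after $s+\eps$ are those of $Y$.

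Each $Y^{(i)}$ is a Brownian motion. Let $u^i,\tilde u^i,\theta^i$ be the functionals $u,\tilde u,\theta$ evaluated at $Y^{(i)}$. Almost surely, $u^i_s=u_s$ and $\{\theta^i>s\}=\Omega_0$. Moreover,
\begin{equation}\label{survive}
\tilde\PP(\Omega_0,\ \theta^i\leq s+\eps+\tau)=\tilde\PP(s<\theta\leq s+\eps+\tau)\longrightarrow0.
\end{equation}
Statements about $\tilde u^i$ below are made on $\Omega_0$, outside the events in \eqref{survive}.

\emph{Step 3. A stochastic Taylor expansion.} All $O_P$ estimates for functions in Steps 3 and 4 hold in every $H^k(U_{r_1})$. Uniformly on $[s,s+\eps+\tau]$, both $u^i$ and $\tilde u^i$ are $O_P(1)$. If an adapted continuous integrand is $O_P(a_\eps)$ uniformly on $[s,s+\eps]$, then its stochastic integral is uniformly $O_P(a_\eps\sqrt\eps)$. This follows by stopping and Doob's inequality.

Consider formal power series in $v$ whose coefficients are differential operators in $x$. Let $J(v)$ be the formal solution of $J'=-JL(s+v)$ with $J(0)=\mathrm{Id}$. By \eqref{brack},
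$$
\big(JB_{j,l}(s+v)J^{-1}\big)'=JB_{j,l+1}(s+v)J^{-1},
$$
and therefore $JB_j(s+v)=\sum_l\frac{v^l}{l!}B_{j,l}(s)J$. Let $J_N$ be the truncation of $J$ at degree $N$, and put $z_v=J_N(v)u^i_{s+v}$. By \eqref{zakai}, uniformly in $v\leq\eps$,
$$
z_v=u_s+\sum_j\sum_{l\leq N}\int_0^v\frac{v_1^l}{l!}B_{j,l}(s)z_{v_1}\,\dif Y^{(i),j}_{s+v_1}+O_P(\eps^{N+1}).
$$
Substituting this identity into itself $N$ times and using Brownian scaling, we get
\begin{equation}\label{taylor}
J_N(\eps)u^i_{s+\eps}=\sum_{|\alpha|\leq N}\eps^{|\alpha|/2}I_\alpha(Z^i)B_\alpha(s)u_s+O_P(\eps^{(N+1)/2}),
\end{equation}
where $I_\emptyset=1$ and
$$
I_\alpha(Z)=\int_{0<v_1<\dots<v_k<1}\frac{v_1^{l_1}\cdots v_k^{l_k}}{l_1!\cdots l_k!}\,\dif Z^{j_1}_{v_1}\cdots\dif Z^{j_k}_{v_k}.
$$
By \eqref{tilde}, the same expansion holds for $\tilde u^i$, with $J_N^0$ and $B^0_\alpha$, and with the same $I_\alpha(Z^i)$.

\emph{Step 4. A linear combination of the copies.} The $I_\alpha$ are linearly independent in $L^2$. Indeed, those with different sequences $(j_1,\dots,j_k)$ are orthogonal, and distinct monomials on a simplex are linearly independent. The second moment of $\det(I_\alpha(Z^i))_{\alpha,i}$ is $N'!$ times their Gram determinant. So the event $\Omega_1$ that this determinant is nonzero has positive probability. It is independent of $Y$ and does not depend on $\tau$.

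On $\Omega_1$, define $\lambda_1,\dots,\lambda_{N'}$ by
$$
\sum_i\lambda_iI_\alpha(Z^i)=\eps^{-|\alpha|/2}r_\alpha(s),\qquad|\alpha|\leq N.
$$
Then $\lambda_i=O_P(\eps^{-N/2})$. Put $g=\sum\lambda_iu^i$ and $\tilde g=\sum\lambda_i\tilde u^i$. By \eqref{taylor}, $J_N(\eps)g_{s+\eps}=f+O_P(\sqrt\eps)$. Apply the truncation of $J^{-1}$ at degree $N$. This operator is $\mathrm{Id}+O(\eps)$, and its product with $J_N(\eps)$ is $\mathrm{Id}+O(\eps^{N+1})$. The same argument applies to $\tilde g$, for which $R(B^0)=0$. Thus, on $\Omega_0\cap\Omega_1$,
\begin{equation}\label{init}
g_{s+\eps}=f+O_P(\sqrt\eps),\qquad \tilde g_{s+\eps}=O_P(\sqrt\eps).
\end{equation}

\emph{Step 5. Unique continuation.} After time $s+\eps$ all copies are driven by the same increments. So the first frame \eqref{first} started at $s+\eps$ is the same for all of them. Transform each $u^i$ using $(b,h)$, transform each $\tilde u^i$ using $(b^0,h^0)$, and then take the linear combinations. Counting time from $s+\eps$, we obtain
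$$
w=e^{-\Phi}g(t,x+\xi_t),\qquad \tilde w=e^{-\Phi^0}\tilde g(t,x+\xi_t).
$$
Here $\sup_{t\leq\tau}|\xi_t|=O_P(\sqrt\tau)$, and $\Phi,\Phi^0=O_P(\sqrt\tau)$ in $C([0,\tau];C^2(\overline U_{r_1}))$. Outside an event of vanishing probability, $w$ and $\tilde w$ therefore solve equations \eqref{para} on $[0,\tau]\times\overline U_{3r_1/4}$. The coefficients are $O_P(1)$, the solutions are $O_P(\eps^{-N/2})$, and the initial values are given by \eqref{init}.

A sequence of $[0,\infty]$-valued random variables which is asymptotically bounded in probability has an almost surely finite lower limit. Apply this to the sum of the finitely many normalized quantities just listed, set equal to $\infty$ on the exceptional events. For almost every point of $\Omega_0\cap\Omega_1$ we obtain a subsequence along which all these bounds hold with one constant. Fix such a point and such a subsequence.

Represent $w$ and $\tilde w$ by the Feynman-Kac formula in $U_{3r_1/4}$. For small $\tau$, a Brownian motion with bounded drift, started in $\overline U_{r_1/2}$, leaves $U_{3r_1/4}$ before time $\tau$ with probability at most
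$$
2n\exp\Big(-\frac{r_1^2}{128\,n\tau}\Big)=2n\,\eps^{(N+1)/2}.
$$
So the lateral boundary contributes $O(\sqrt\eps)$ to both functions. By \eqref{init} and the continuity of $f$,
$$
w\to f\quad\text{and}\quad\tilde w=O(\sqrt\eps)\qquad\text{uniformly on }[0,\tau]\times\overline U_{r_1/2}.
$$
On the part of this cylinder where $e\cdot x\geq\sup_t|\xi_t|$, \eqref{agree} gives
$$
w=e^{\Phi^0-\Phi}\tilde w=O(e^{-\kappa/\tau}).
$$
Lemma \ref{uc}(ii) shows that $f=0$ on $U_r$, where $r=r(n,r_1/2,\kappa)$. This holds almost surely on $\Omega_0\cap\Omega_1$. Since $\Omega_1$ is independent of $Y$ and has positive probability, it holds almost surely on $\Omega_0$.
\end{proof}

\begin{lemma}\label{rigid}
Let $t_*\in(0,T)$. Suppose that each operator \eqref{comm} which has order at most one near $(t_*,x_e)$ vanishes near this point. Then $(b,h)=(b^0,h^0)$ near $(t_*,x_e)$.
\end{lemma}

\begin{proof}
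All identities below are local near $(t_*,x_e)$. We use twice that a ray from $x_e$ in a direction $\nu'$ with $e\cdot\nu'\geq0$ meets $K$ only at $x_e$.

We first find $P$ among the $B_{j,l}$ such that $P$ and $P^0$ both have first order part $-\nu\cdot\nabla$, for a constant $\nu\neq0$. If $\sigma^j\neq0$ for some $j$, take $P=B_j$. Otherwise $a=I$, and by $(\mathbf H_4)$ some row $\nu$ of $C$, say the $j$-th, is nonzero. In this case $B_{j,1}$ equals $-\nabla h^j\cdot\nabla$ plus a function, and $[B_j,B_{j,1}]=|\nabla h^j|^2$. The hypothesis gives $|\nabla h^j|^2=|\nu|^2$, that is,
$$
(\nabla h^j+\nu)\cdot\nabla(h^j-h^{0,j})=0.
$$
The vector field $\nabla h^j+\nu$ equals $2\nu$ on $\{e\cdot(x-x_e)\geq0\}$. So its integral curve through $x_e$ leaves $K$ at once, forward or backward. By continuity of the flow, the curves through nearby $(t,x)$ also leave $K$, within the neighbourhood where the last identity holds. Hence $h^j=h^{0,j}$ near $(t_*,x_e)$, and we take $P=B_{j,1}$.

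The operators $[P,B_i]$ and $[P,[P,\bL]]$ have order at most one. By the hypothesis and (R1),
\begin{equation}\label{two}
[P,B_i]=[P^0,B^0_i],\qquad [P,[P,\bL]]=[P^0,[P^0,\bL^0]],
\end{equation}
and the right sides are constants. Choose $\nu'=\pm\nu$ with $e\cdot\nu'\geq0$, a short open interval $I\ni t_*$, and a tube
$$
\cT=\{x_e+x'+v\nu':\ x'\perp\nu,\ |x'|<\delta,\ -\delta<v<2v_0\}.
$$
We take first $v_0$ and then $\delta$ so small that \eqref{two} holds on $I\times\cT$ and the end $\cT'=\cT\cap\{v>v_0\}$ misses $K$.

The difference $P-P^0$ is a function vanishing on $I\times\cT'$. Let $\phi$ solve $\nu\cdot\nabla\phi=P-P^0$ on $I\times\cT$, with $\phi=0$ on $I\times\cT'$. Then $e^{-\phi}Pe^\phi=P^0$. The operators
$$
E_i=e^{-\phi}B_ie^\phi-B_i^0,\qquad E=e^{-\phi}\bL e^\phi-\bL^0
$$
vanish on $I\times\cT'$. By \eqref{two}, they satisfy $[P^0,E_i]=0$ and $[P^0,[P^0,E]]=0$. A further conjugation by a positive function turns $P^0$ into $-\nu\cdot\nabla$. The two identities then say that the coefficients of the conjugated $E_i$ and $E$ are constant, respectively affine, along the lines parallel to $\nu$. Therefore $E_i=E=0$ on $I\times\cT$.

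Finally, the formal adjoint of $\bL$ annihilates constants. Taking adjoints in $\bL=e^\phi\bL^0e^{-\phi}$ gives
$$
\big(\partial_t+\tfrac12a:\nabla^2+b^0\cdot\nabla\big)(e^\phi-1)=0.
$$
After reversing time and changing $x$ linearly, Lemma \ref{uc}(i) gives $\phi=0$ on $I\times\cT$. Hence $L=L^0$ and $B_i=B_i^0$ there.
\end{proof}

\begin{theorem}\label{nonan}
For every admissible prior, $\tilde\PP(\cN(e,t_0,t_1,M))=0$.
\end{theorem}

\begin{proof}
By (R2), there is a countable family $\mathscr Q$ of polynomials for which the operators $Q(B^0)$ are $1$ and $(x-x_e)_i$, $1\leq i\leq n$, in case (a), and are all the $\partial_x^\gamma$ in case (b). The product of a relation and a polynomial is a relation.

Suppose that $\cN$ has positive probability, and fix $t_*\in(t_0,t_1)$. By Proposition \ref{inherit}, we can choose a sample path in $\cN$ which has the almost sure properties of Section \ref{filter} and satisfies
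\begin{equation}\label{RQ}
R(B)Q(B)u=0\quad\text{near }(t_*,x_e)
\end{equation}
for every $Q\in\mathscr Q$ and every relation $R$ in (R1). The neighbourhood may depend on $R$ and $Q$.

We claim that the vectors $(Q(B)u,\nabla Q(B)u)(t_*,x_e)$, $Q\in\mathscr Q$, span $\R^{1+n}$. By flatness, they are unchanged if $B$ is replaced by $B^0$. In case (a), the claim follows from $u(t_*,x_e)>0$.

In case (b), suppose that the claim fails. Then for some $(\zeta_0,\zeta)\neq0$ all derivatives of $(\zeta_0+\zeta\cdot\nabla)u_{t_*}$ vanish at $x_e$. By \eqref{cauchy}, this function vanishes on a half-ball. By analyticity, it vanishes on the component $\cO_e$ of $\R^n\setminus K$ which contains $\{e\cdot(x-x_e)>0\}$. Since $u>0$, we have $\zeta\neq0$.

If $n\geq2$, then $u_{t_*}$ is a positive exponential function on every line which is parallel to $\zeta$ and misses $K$. This contradicts its integrability. If $n=1$, the function \eqref{w} equals some $e^{\lambda x+k}$ on a half-line at time $t_*$. As $C=0$, equation \eqref{free} has the solutions $e^{\lambda_tx+k_t}$ with $\lambda'=-A\lambda$ and $k'=\lambda^2/2$. By Lemma \ref{back}, $u_t$ is then a positive exponential function on $\cO_e$ for all $t\in(0,t_*]$, with parameters continuous up to $t=0$. Letting $t\to0$ contradicts admissibility. The claim is proved.

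Choose $n+1$ elements of $\mathscr Q$ whose vectors form a basis at $(t_*,x_e)$. They form a basis at all nearby points as well. By \eqref{RQ}, every operator \eqref{comm} of order at most one near $(t_*,x_e)$ vanishes near that point. Lemma \ref{rigid} shows that the perturbation vanishes near $(t_*,x_e)$. This is impossible, since $x_e$ belongs to its support at time $t_*$.
\end{proof}

\section{Recovery of the prior and the observation path}\label{rec}

Here we prove the main theorem and apply it to the flow of laws of the filter and to sufficient statistics. Examples follow at the end.

\subsection{The recovery theorem}

\begin{theorem}\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$, and let $D$ be an open ball disjoint from $K$. There is a Borel map
$$
\Psi:\cP(D)\longrightarrow C([0,T];\R^m)\times C([0,T];\cM(\R^n))
$$
such that, for every admissible prior $\mu$,
$$
\Psi\big(\pi_T(\,\cdot\,|D)\big)=\big((Y_t)_{t\leq T},(\rho_t)_{t\leq T}\big)\qquad\PP^\mu\text{-a.s.}
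$$
In particular, $\pi_T$ determines $\mu=\rho_0$, and $\pi_T$ generates $\sF_T^Y$ up to null sets.
\end{theorem}

\begin{proof}
Choose $n$ linearly independent exposing vectors. For $n\geq2$ this is possible because the support function of $K$ is differentiable almost everywhere. For $n=1$, take the vector pointing from $K$ towards $D$. Fix Borel versions, as functions of a path $y$, of the field $\Phi$ in \eqref{first} with $s=0$ and of the processes in Lemma \ref{second}.

Let $\cG$ be the set of pairs $(y,\rho)$ of continuous paths such that $y_0=0$, $\rho_0(1)=1$, $\rho_t(1)>0$ for all $t$, and the following hold:
\begin{enumerate}[(G1)]
\item equation \eqref{path} holds in the first frame started at $0$, so that $\rho_t$ has a smooth positive density $u_t$ for $t>0$;
\item the function \eqref{w} solves \eqref{free} where $t>0$ and $x+\xi_t\notin K$;
\item for no chosen vector $e$, integer $M$ and rational $0<t_0<t_1<T$ does \eqref{cauchy} hold throughout $[t_0,t_1]$.
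\end{enumerate}
Each condition amounts to countably many Borel conditions, because the derivatives of $u$ are limits of integrals of $\rho$ against mollifiers. So $\cG$ is a Borel set. By Section \ref{filter} and Theorem \ref{nonan}, $(Y,\rho)\in\cG$ almost surely for every admissible prior.

We show that $(y,\rho)\mapsto\rho_T|_D/\rho_T(D)$ is injective on $\cG$. This suffices: by the Lusin-Souslin theorem \cite[Corollary 15.2]{ke}, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse, and we extend the inverse by a constant.

Let $(y^1,\rho^1)$ and $(y^2,\rho^2)$ belong to $\cG$, with $u^1_T=\lambda u^2_T$ on $D$ for some $\lambda>0$. Let $\xi^i,p^i,\ell^i,w^i$ be the corresponding objects of Lemma \ref{second}.

\emph{Step 1. The far fields agree.} Since $w^i(T,\cdot)=u^i_T$, analyticity gives $w^1(T,\cdot)=\lambda w^2(T,\cdot)$ on the component of $\R^n\setminus K$ containing $D$. For large $R$, this component contains a component $\cO$ of $\{|x|>R\}$ on which both $w^i$ solve \eqref{free} for all $t\in(0,T]$. The masses of $\rho_t^i$ and the paths $\xi^i,p^i,\ell^i$ are bounded, so the growth condition of Lemma \ref{back}(ii) holds. Thus
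\begin{equation}\label{far}
w^1=\lambda w^2\quad\text{on }(0,T]\times\cO.
\end{equation}

\emph{Step 2. The shifts agree.} Suppose that $\xi^1\neq\xi^2$. After exchanging the indices if necessary, there are a chosen vector $e$ and a rational interval $[t_0,t_1]\subset(0,T)$ on which $e\cdot\xi^1_t<e\cdot\xi^2_t$. The function $w^i(t,\cdot)$ is analytic on the half-space
$$
\mathcal H^i_t=\{x:e\cdot(x+\xi^i_t-x_e)>0\},
$$
and the closure of $\mathcal H^1_t$ is contained in $\mathcal H^2_t$. By \eqref{far}, $w^1=\lambda w^2$ on $\mathcal H^1_t$. Hence
$$
u^1(t,x)=\lambda e^{p^1_t\cdot(x-\xi^1_t)+\ell^1_t}\,w^2(t,x-\xi^1_t)\qquad\text{for }e\cdot(x-x_e)\geq0.
$$
By Lemma \ref{back}(i), the right side satisfies \eqref{cauchy} on $[t_0,t_1]$ for some $M$. This contradicts (G3). So $\xi^1=\xi^2$.

\emph{Step 3. The observations agree.} Put $z=y^1-y^2$ and $p=p^1-p^2$. Subtracting the equations \eqref{ham} gives
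$$
\sigma(z_T-z_t)=\int_t^Tp_s\,\dif s,\qquad p_t+C^*(z_T-z_t)=\int_t^T\tilde A^*p_s\,\dif s.
$$
The first identity shows that $p_t\in\Ran\sigma$. By $(\mathbf H_4)$, the linear map $(p,y)\mapsto(\sigma y,\,p+C^*y)$ is injective on $\Ran\sigma\times\R^m$. Therefore
$$
|p_t|+|z_T-z_t|\leq c\int_t^T|p_s|\,\dif s.
$$
By Gronwall's inequality, $p=0$ and $z$ is constant. Since $z_0=0$, we have $y^1=y^2$.

\emph{Step 4. The filters agree.} The two pairs now have the same frames. By \eqref{far}, $u^1-\lambda u^2$ vanishes on a distant part of $\cO$ for all $t>0$. In the first frame, this difference solves a single equation \eqref{para} on $(0,T)\times\R^n$. Lemma \ref{uc}(i) gives $u^1=\lambda u^2$ everywhere. Letting $t\to0$ gives $\rho^1_0=\lambda\rho^2_0$. Hence $\lambda=1$ and $\rho^1=\rho^2$.
\end{proof}

\subsection{The Fokker-Planck flow on the space of measures}

Let $\Xi_0$ be a probability measure carried by the admissible priors. Draw $\mu$ according to $\Xi_0$, independently of a Brownian motion $Y$, and let $\Xi_t$ be the law of the resulting $\rho_t$. Flows of this kind are the solutions of the Fokker-Planck equation produced by \cite[Theorem 5.5(i)]{lq}, with the deterministic law component omitted.

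\begin{corollary}\label{fp}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and let $t\in(0,T]$. The law of $(Y_s,\rho_s)_{s\leq t}$ is the image of $\Xi_t$ under a Borel map which does not depend on $\Xi_0$. Any two such flows satisfy
$$
\|\Xi_t-\Xi'_t\|_{TV}=\|\Xi_0-\Xi'_0\|_{TV}.
$$
In particular, they coincide at all times if they coincide at one time, and the laws of $\rho_t$ for two different admissible priors are mutually singular. The same statements hold for the laws of $\pi_t$ under $\int\PP^\mu\,\Xi_0(\dif\mu)$.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main} on $[0,t]$, applied conditionally on $\mu$. Thus a fixed Borel map sends $\Xi_t$ to $\Xi_0$, while a fixed Markov kernel sends $\Xi_0$ to $\Xi_t$. Neither operation increases the total variation distance. The argument for $\pi_t$ is the same.
\end{proof}

\subsection{Sufficient statistics}

All uncountable Polish spaces are Borel isomorphic. So some regularity of a statistic must be assumed before it can be excluded on grounds of dimension.

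\begin{corollary}\label{fd}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and let the prior be admissible. Let $S:C([0,T];\R^m)\to\R^k$ be Borel. Suppose that there are linearly independent Cameron-Martin paths $\eta_0,\dots,\eta_k$ such that $z\mapsto S(y+\sum z_i\eta_i)$ is $C^1$ for Wiener almost every $y$. Then $\pi_T$ is not almost surely equal to a Borel function of $S(Y)$.
\end{corollary}

\begin{proof}
Otherwise, Theorem \ref{main} makes $S$ injective on a set of full Wiener measure. By the theorems of Cameron-Martin and Fubini, we obtain a $C^1$ map $\R^{k+1}\to\R^k$ which is injective on a set of full Lebesgue measure. Near a point of maximal rank, the constant rank theorem gives $C^1$ coordinates in which this map does not depend on the last variable. This is a contradiction.
\end{proof}

The next consequence makes no assumption on the form of the coefficients at infinity.

\begin{corollary}\label{baire}
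Fix $m\leq n$, matrices $\sigma_0,\sigma$ with $\sigma_0\sigma_0^*>0$, a prior $\mu\in\cP_2(\R^n)$ and $\Lambda>0$. Let $\mathscr X$ be the completely metrizable space of $\Lambda$-Lipschitz maps $(b,h):\R^n\to\R^{n+m}$, with locally uniform convergence. The systems for which $\pi_T$ generates $\sF^Y_T$ up to null sets form a dense $G_\delta$ subset of $\mathscr X$.
\end{corollary}

\begin{proof}
Realize all systems on one space under $\tilde\PP$, by
$$
\dif X=(b-\sigma h)(X)\dif t+\sigma_0\dif W+\sigma\dif Y.
$$
If the coefficients converge in $\mathscr X$, then $X$ and $\Gamma_T$ converge in probability. Since $\tilde\E\Gamma_T=1$, the convergence of $\Gamma_T$ holds in $L^1$. Hence $\pi_T$ converges in probability. It follows that
$$
\mathcal E(b,h)=\inf_F\tilde\E\big[1\wedge\|Y-F(\pi_T)\|_\infty\big]
$$
is upper semicontinuous, where $F$ ranges over the continuous maps from $\cP(\R^n)$ to $C([0,T];\R^m)$. Continuous maps are dense in measure among the Borel maps. So $\mathcal E=0$ exactly when $Y$ is almost surely a Borel function of $\pi_T$, and this set is a $G_\delta$.

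For density, take an element of $\mathscr X$. Multiply it by a number slightly below $1$, compose it with the projection onto a large ball, multiply by a slowly varying cutoff, and mollify. This gives a smooth compactly supported approximation with Lipschitz constant below $\Lambda$. We may assume that it is nonzero. Add a small linear map $(A,C)$ satisfying (a) and $(\mathbf H_4)$, as in Remark \ref{generic}. Condition (a) implies $C\neq0$, so $\mu$ is admissible, and Theorem \ref{main} applies.
\end{proof}

\subsection{Examples}

In the following examples, $n=m=d=1$ and $\sigma_0=1$.

\begin{example}[A mean-field double well]
Take
$$
b_1(x,\nu)=-x-k'(x)-\lambda\Big(x-\int z\,\nu(\dif z)\Big),\qquad b_2(x,\nu)=x,\qquad\sigma=0,
$$
with $\lambda\in\R$ and $0\neq k\in C_c^\infty(\R)$. This includes double-well potentials $x^2/2+k$. Repeated use of It\^o's formula shows that $t\mapsto\E X_t$ is smooth on $[0,T]$. So Theorem \ref{main} applies to every prior in $\cP_2(\R)$. For $k=0$ and a Gaussian prior, on the other hand, $\pi_T$ depends on $Y$ through a single number.
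\end{example}

\begin{example}[A saturating sensor]
Let $b(x)=Ax$ and $\sigma\neq0$. Let $h$ be smooth, bounded, Lipschitz and nonconstant, and constant on a half-line. This system satisfies the assumptions on the coefficients in \cite[Section 3.1]{lq}, as well as ours with case (b). Theorem \ref{main} applies, for instance, to all Gaussian and all compactly supported priors.
\end{example}

\begin{example}[A filter which retains nothing]\label{burke}
This is a form of the Brownian Burke property; compare \cite{oy}. Let $\sigma\neq0$ and $a=1+\sigma^2$. Let the prior have a smooth density $e^{-U}$, with $U''$ bounded and a finite second moment. Put $b=-aU'/2$ and $h=-\sigma U'$. Then $X$ is stationary and reversible. Hence
$$
\hat N_s=X_{T-s}-X_T-\int_0^sb(X_{T-r})\dif r
$$
is a multiple of a Brownian motion and is independent of $X_T$. The process $V^\perp=V-\frac\sigma a(W+\sigma V)$ is independent of $X$, and
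$$
Y_T-Y_{T-s}=-\frac\sigma a\hat N_s+V^\perp_T-V^\perp_{T-s}.
$$
Thus $X_T$ is independent of $\sF^Y_T$, and $\pi_T$ equals the prior.

Suppose first that $U=x^2/2+k+\mathrm{const}$ with $0\neq k\in C_c^\infty(\R)$. Then $aC=2A\sigma$, and all assumptions of Theorem \ref{main} hold except $(\mathbf H_3)$. Suppose next that $U=|x|+\mathrm{const}$ for $|x|\geq1$. Then $(\mathbf H_1)$--$(\mathbf H_4)$ hold, but the prior is not admissible. So neither assumption can be omitted.
\end{example}

\section{Conclusion}\label{con}

Under $(\mathbf H_1)$--$(\mathbf H_4)$ and for admissible priors, one value of the filter determines the prior and the observation path. Even its restriction to a small ball outside $K$ is enough. Hence the compression achieved by a Kalman-Bucy filter that satisfies the rank conditions is lost completely under every perturbation allowed by $(\mathbf H_1)$ and $(\mathbf H_2)$. For these systems, one marginal of the Fokker-Planck flow determines the law of the whole solution of the Zakai equation.

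The theorem concerns exact information. We obtain the inverse only as a Borel map and claim no stability estimate, so there is no conflict with the asymptotic forgetting of priors. Three cases are not covered by Theorem \ref{main}. The first is that of bounded sensors with independent noises, where $C=0$, $\sigma=0$ and the motion of $K$ does not depend on $Y$. The second is $m>n$, where that motion does not determine $Y$. The third is that of state-dependent diffusion coefficients or a degenerate $\sigma_0$. Specific systems which are not affine at infinity, such as the cubic sensor, are not decided by Corollary \ref{baire}.

\end{document}
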